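\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{\bf Power-divergence copulas in higher dimensions: The exact parameter range, with a hierarchical extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the dimensions in which the power-divergence copulas of Pearse and Bondell exist. For every $d\geq3$, the generator with parameter $\lambda$ gives a $d$-dimensional copula if and only if $\lambda\leq-(d-2)/(d-1)$. This follows from a necessary and sufficient condition that covers an infinite-dimensional class of phi divergences. An explicit stochastic representation is given throughout the admissible range, and a singular component is shown to occur only at its endpoint. We then consider hierarchical power-divergence models on arbitrary trees with $d$ leaves. The same bound at the root, together with an ordering of the parameters along the tree, is always necessary. It is also sufficient when every nested group of three or more variables has parameter at most $-2$. Some restriction of this kind is unavoidable: near $\lambda=-1$, correctly ordered parameters fail to give a copula even in four dimensions.
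\end{abstract}

\section{Introduction}

A copula describes the dependence among random variables separately from their marginal distributions. An Archimedean copula does so through one convex function, its generator. Its formula can be written with any number of arguments, but each additional argument imposes a further condition on the generator \citep{MN2009}. Before a parametric family is used for multivariate data, its admissible parameters must therefore be found for the dimension at hand.

\citet{PB2025} observed that the generators of phi ($\phi$) divergences are bivariate Archimedean generators. From the power divergences of \citet{CR1984} they obtained the \textit{power-divergence} (PD) copulas, indexed by a real parameter $\lambda$. They proved that a trivariate PD copula exists exactly when $\lambda\leq-1/2$, and that $\lambda=-1$ and $\lambda=-2$ are admissible in every dimension. Their conjecture that every $\lambda\leq-1$ has the latter property was proved by \citet[Thm 4.5]{Salazar2026}. For $d\geq4$, these results decide no value in $-1<\lambda\leq-1/2$. This interval is of practical interest, since its copulas have zero sets of positive area and it contains the estimate $\hat\lambda=-0.647$ that Pearse and Bondell obtained from Danish fire insurance data.

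In this paper, we show that the admissible range in dimension $d\geq3$ is exactly $\lambda\leq-\kappa_d$, where
\[
\kappa_d\equiv\frac{d-2}{d-1}.
\]
We extend this statement in two directions. The first is from the PD family to all $\phi$ divergences for which $-1/\phi'$ is a positive mixture of powers. The second is from exchangeable copulas to hierarchical ones \citep{Joe1997,McNeil2008}, in which groups of variables have their own parameters. Complete monotonicity of the individual inverses does not settle the hierarchical problem. We relate that problem to an inequality between two Wright functions, which we prove for one range of parameters and disprove for another.

Section~\ref{sec:background} fixes notation and recalls the results we need. Section~\ref{sec:results} states the new results, Section~\ref{sec:computing} describes simulation, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Supplement.

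\section{Background}\label{sec:background}

\subsection{Generators of $\phi$ divergences}

A \textit{$\phi$-divergence generator} is a convex function $\phi:(0,\infty)\to[0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. It is strictly decreasing on $(0,1]$, and we put $\phi(0)\equiv\phi(0+)\in(0,\infty]$. Its pseudoinverse $g\equiv\phi^{[-1]}$ inverts $\phi|_{(0,1]}$ on $[0,\phi(0))$ and vanishes on $[\phi(0),\infty]$. We say that $\phi$ \textit{generates a $d$-copula} if $g(\phi(u_1)+\cdots+\phi(u_d))$ is a copula on $[0,1]^d$.

The PD generators are
\[
\phi_\lambda(x)\equiv\frac{x^{\lambda+1}-x+\lambda(1-x)}{\lambda(\lambda+1)},
\]
with the limits $\phi_0(x)=1-x+x\log x$ and $\phi_{-1}(x)=x-1-\log x$. In all cases,
\begin{equation}\label{eq:derivative}
-\phi_\lambda'(x)=\int_x^1s^{\lambda-1}\dd s.
\end{equation}
We have $\phi_\lambda(0)=1/(\lambda+1)$ for $\lambda>-1$, and $\phi_\lambda(0)=\infty$ otherwise. We write $g_\lambda\equiv\phi_\lambda^{[-1]}$ and $C_\lambda(u_1,\ldots,u_d)\equiv g_\lambda(\sum_i\phi_\lambda(u_i))$, whether or not this is a copula.

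\subsection{Multivariate Archimedean copulas}

A function $g$ is \textit{$d$-monotone} if it has $d-2$ derivatives on $(0,\infty)$, with $(-1)^jg^{(j)}\geq0$ for $0\le j\leq d-2$, and $(-1)^{d-2}g^{(d-2)}$ is non-increasing and convex. It is \textit{completely monotone} if this holds for all $d$.

\citet[Thm 2.2, Prop.~3.1 and Thm 3.1]{MN2009} show that $\phi$ generates a $d$-copula if and only if $g$ is $d$-monotone, and that this holds if and only if
\begin{equation}\label{eq:williamson}
g(t)=\E(1-t/R)_+^{d-1},\qquad t\geq0,
\end{equation}
for a positive random variable $R$. In that case the copula is the distribution function of $(g(RS_1),\ldots,g(RS_d))$, where $(S_1,\ldots,S_d)$ is uniform on the unit simplex and independent of $R$. The right-hand side of \eqref{eq:williamson} equals $\Pr(RS_1>t)$.

\subsection{Hierarchical Archimedean copulas}

Let $\sT$ be a rooted tree with root $o$ and leaves $1,\ldots,d$. Each internal node, called a \textit{fork}, has at least two children.

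\begin{definition}
Assign a real parameter $\lambda_v$ to each fork $v$. For $\bu\in[0,1]^d$, set $C^i(\bu)\equiv u_i$ at leaf $i$, and at a fork $v$ set
\[
H^v(\bu)\equiv\sum_{w\text{ child of }v}\phi_{\lambda_v}(C^w(\bu)),\qquad C^v(\bu)\equiv g_{\lambda_v}(H^v(\bu)).
\]
The hierarchical PD function is $C_\sT\equiv C^o$.
\end{definition}

A tree with one fork gives $C_\lambda$. For completely monotone inverses, the usual sufficient condition for a hierarchical function to be a copula is that each parent generator, composed with the inverse of a child generator, has a completely monotone derivative \citep{Joe1997,McNeil2008}. Versions involving finitely many derivatives are also known \citep[e.g.,][]{Rezapour2015}. The usual condition must be verified family by family, and it is not necessary in general \citep{HP2013}.

\section{Power-divergence copulas in $d\geq3$ dimensions}\label{sec:results}

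\subsection{A criterion for $\phi$ divergences}

Our first result ties the admissible dimensions to the growth of $|\phi'|$ at zero.

\begin{theorem}\label{thm:general}
Let $d\geq3$, and let $\phi$ be a $\phi$-divergence generator that is differentiable on $(0,1)$.

(i) If $\phi$ generates a $d$-copula, then $\phi(x)\leq(d-1)x^{\kappa_d}|\phi'(x)|$ for all $x\in(0,1)$.

(ii) Suppose that, for a positive measure $\mu$,
\begin{equation}\label{eq:mixture}
-\frac1{\phi'(x)}=\int_{[0,\infty)}x^s\,\mu(\mathrm ds),\qquad0<x<1.
\end{equation}
Then $\phi$ generates a $d$-copula if and only if $\mu([0,\kappa_d))=0$.
\end{theorem}

Sufficiency is proved by iterating the operator $-(1/\phi')\,\mathrm d/\mathrm dx$ on powers of $x$. This device is taken from \citet{Salazar2026}, in whose setting the exponents never decrease and the inverse never vanishes. Here we must count the steps before an exponent can turn negative, and control $g$ where it reaches zero.

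The class \eqref{eq:mixture} is infinite-dimensional. Take any $\gamma\geq0$ and any positive random variable $Y$ with finite mean. Define $\phi$ by $\phi(x)=(x-1)^2/2$ for $x\geq1$ and
\[
\phi'(x)=-x^{-\gamma}(1-\E x^Y)/\E Y,\qquad0<x\leq1.
\]
This is a $\phi$-divergence generator with $\phi''(1)=1$. A geometric series gives \eqref{eq:mixture}, with $\mu$ a multiple of the renewal measure of $Y$ shifted by $\gamma$. Hence $\phi$ generates a $d$-copula exactly when $\gamma\geq\kappa_d$, whatever the law of $Y$.

\subsection{The exact parameter range}

Every PD generator satisfies \eqref{eq:mixture}, and so the family can be classified completely.

\begin{theorem}\label{thm:range}
Let $d\geq3$ and $\lambda\in(-\infty,\infty)$. Then $C_\lambda(u_1,\ldots,u_d)$ is a copula if and only if $\lambda\leq-(d-2)/(d-1)$.
\end{theorem}

The case $d=3$ is the trivariate result of \citet{PB2025}, and intersecting the ranges over $d$ recovers the range $\lambda\leq-1$ of \citet{Salazar2026}. For $-1<\lambda\leq0$, the largest admissible dimension is $1+\lfloor1/(1+\lambda)\rfloor$. In particular, the PD copula with $\hat\lambda=-0.647$ exists in three dimensions but not in four.

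\subsection{Absolutely continuous and singular components}

Although $g_\lambda$ rarely has a closed form, it is an explicit mixture of Clayton pseudoinverses. For $\lambda<0$, put $\gamma\equiv-\lambda$, $\theta\equiv\gamma-1$, and
\[
\chi(t)\equiv(1+\theta t)_+^{-1/\theta},\qquad q\equiv\gamma^{-1/\theta}.
\]
When $\theta=0$, these mean $\chi(t)=e^{-t}$ and $q=e^{-1}$. With empty products equal to one, define
\begin{equation}\label{eq:weights}
p_n\equiv\frac{q^{1+n\gamma}}{n!}\prod_{j=1}^{n-1}\{1+j+(n-j)\gamma\},\qquad n=0,1,\ldots.
\end{equation}

\begin{proposition}\label{prop:representation}
(i) For $\lambda<0$, we have $\sum_np_n=1$ and $g_\lambda(t)=\sum_np_n\chi(t)^{1+n\gamma}$ for all $t\geq0$.

(ii) Let $d\geq3$ and $\lambda\leq-\kappa_d$. Let $\Pr(N=n)=p_n$ and $M\equiv1+N\gamma$. Then \eqref{eq:williamson} holds for $g_\lambda$ if, conditionally on $N$,
\begin{equation}\label{eq:radial}
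R=\begin{cases}
B_{d,\,M/|\theta|-d+1}/|\theta|&\theta<0,\\
G_d/M&\theta=0,\\
G_d/(\theta G'_{M/\theta})&\theta>0.
\end{cases}
\end{equation}
Here $G$ and $G'$ are independent unit-scale gamma variables and $B$ is a beta variable, with the indicated shapes, and $B_{d,0}\equiv1$.
\end{proposition}

The series in (i) is the classical Lagrange series for a root of a trinomial \citep[see][]{Corless1996}. It exhibits the PD copula as a distortion of a Clayton copula, of the kind studied by \citet{Morillas2005}. Part (ii) yields the following result.

\begin{theorem}\label{thm:singular}
Let $d\geq3$. The $d$-dimensional PD copula is absolutely continuous for $\lambda<-\kappa_d$. For $\lambda=-\kappa_d$, its singular component has mass $\kappa_d^{\,d-1}$ and is supported on the surface $\sum_i\phi_\lambda(u_i)=\phi_\lambda(0)$.
\end{theorem}

Thus the trivariate copula with $\lambda=-1/2$ has singular mass $1/4$, although its bivariate margins have densities. As $d\to\infty$, the singular mass at the endpoint tends to $1/e$.

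\subsection{Hierarchical PD copulas}

Consider a parent parameter $\lambda_0$ and a child parameter $\lambda_1$, and write $h\equiv\phi_{\lambda_0}\circ g_{\lambda_1}$. The behaviour of $h$ is governed by a rescaled form of the generalised Bessel function of \citet{Wright1935}. For $k>0$, $\alpha\geq0$ and $r>0$, let
\[
W_{k,\alpha}(r)\equiv\sum_{n=0}^\infty\frac{r^{(k+1)n+\alpha-1}}{k^n\,n!\,\Gamma(kn+\alpha)},
\]
where $1/\Gamma(0)=0$.

\begin{proposition}\label{prop:nesting}
Let $\lambda_1<-1$ and $\lambda_1<\lambda_0<0$. Put $k\equiv-1/(\lambda_1+1)$ and $\alpha\equiv k(\lambda_0-\lambda_1)$. Then $h'$ is completely monotone if and only if
\begin{equation}\label{eq:wright}
W_{k,\alpha}(r)\geq W_{k,0}(r)\qquad\text{for all }r>0.
\end{equation}
This inequality holds if $\lambda_1\leq-2$. It fails if $-6/5\leq\lambda_1<\lambda_0<-1$.
\end{proposition}

With this proposition, Theorem~\ref{thm:range} extends to trees of any shape and depth.

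\begin{theorem}\label{thm:tree}
Let $\sT$ have $d\geq3$ leaves, and consider the conditions
\begin{itemize}
\item[(H1)] $\lambda_w\leq\lambda_v$ whenever the fork $w$ is a child of the fork $v$;
\item[(H2)] $\lambda_o\leq-(d-2)/(d-1)$.
\end{itemize}

(i) For arbitrary real parameters, (H1) and (H2) are necessary for $C_\sT$ to be a copula.

(ii) Suppose that $\lambda_w\leq-2$ for every fork $w\neq o$ that has three or more leaves below it. Then $C_\sT$ is a copula if and only if (H1) and (H2) hold.
\end{theorem}

The bound in (H2) involves the total number of variables, even when the root has only two children. Part (ii) allows $\lambda_o>-1$, so a zero set of positive volume can be combined with lower tail dependence within groups. When $d=3$, the supposition in (ii) is vacuous: $C_{\lambda_0}(C_{\lambda_1}(u_1,u_2),u_3)$ is a copula if and only if $\lambda_1\leq\lambda_0\leq-1/2$.

\subsection{Failure of nesting near $\lambda=-1$}

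For the completely monotone Clayton and Gumbel families, ordered parameters always give a hierarchical copula \citep{McNeil2008}. The PD family behaves differently.

\begin{theorem}\label{thm:failure}
Let $\lambda_1<\lambda_0<-1$. For $n\geq2$, let
\[
C^{[n]}(u_1,\ldots,u_{n+1})\equiv C_{\lambda_0}(C_{\lambda_1}(u_1,\ldots,u_n),u_{n+1}).
\]

(i) $C^{[n]}$ is a copula for every $n$ if and only if \eqref{eq:wright} holds.

(ii) If $\lambda_1\geq-6/5$, then $C^{[n]}$ fails to be a copula for all sufficiently large $n$.

(iii) There is an absolute constant $\varepsilon>0$ such that the four-dimensional function $C^{[3]}$ is not a copula whenever $-1-\varepsilon<\lambda_1<\lambda_0<-1$.
\end{theorem}

Consequently, in Theorem~\ref{thm:tree}(ii), `three or more' cannot be replaced by `four or more', and $-2$ cannot be replaced by $-6/5$.

\section{Computational aspects}\label{sec:computing}

Proposition~\ref{prop:representation} gives an exact simulation method for $C_\lambda$ whenever $d\geq3$ and $\lambda\leq-\kappa_d$.
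\begin{enumerate}
\item Draw $N$ from \eqref{eq:weights}, and then $R$ from \eqref{eq:radial}.
\item Draw independent standard exponential variables $E_1,\ldots,E_d$.
\item Return $U_i=g_\lambda(RE_i/\sum_jE_j)$ for $i=1,\ldots,d$.
\end{enumerate}
The last step inverts a monotone function once per coordinate, and no derivative of $g_\lambda$ is needed. Since $g_\lambda'(0+)=-\infty$, the variable $N$ has infinite mean. Drawing it by sequential search therefore terminates almost surely but has infinite expected cost.

\section{Discussion and conclusion}\label{sec:discussion}

We have found the exact set of admissible dimensions for every PD generator, and for every $\phi$ divergence satisfying \eqref{eq:mixture}. The same threshold governs hierarchical PD copulas, which are classified completely under the supposition of Theorem~\ref{thm:tree}(ii). The hierarchical classification is not complete without that supposition. In particular, for $-2<\lambda_1<-6/5$ and $\lambda_1<\lambda_0<-1$, Theorem~\ref{thm:failure}(i) reduces nesting in all dimensions to the univariate inequality \eqref{eq:wright}, but we have not determined where in this region the inequality holds.

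\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section*{\Large Supplementary information}

Section S1 records a composition rule, and Section S2 establishes three facts about Wright functions. These are used in Section S3 to prove the results of Section~\ref{sec:results}.

\section{Alternating functions}

For $I\subseteq\{1,\ldots,n\}$, write $\partial_I\equiv\prod_{i\in I}\partial/\partial u_i$.

\begin{definition}
A continuous function $H:(0,1)^n\to\mathbb R$ is alternating if $\partial_IH\leq0$ in the sense of distributions for every non-empty $I$.
\end{definition}

Sums of alternating functions are alternating, including when each depends on only some of the variables. The next lemma is a form of a known composition rule \citep{Morillas2005,Ressel2014}.

\begin{lemma}\label{lem:composition}
Let $H$ be positive and alternating on $(0,1)^n$. Let $f:(0,\infty)\to\mathbb R$ be continuous, with $(-1)^{j-1}f^{(j)}\geq0$ in the sense of distributions for $1\leq j\leq n$. Then $f\circ H$ is alternating.
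\end{lemma}

\begin{proof}
For smooth $f$ and $H$, Fa\`a di Bruno's formula gives
\[
\partial_I(f\circ H)=\sum_\pi f^{(|\pi|)}(H)\prod_{J\in\pi}\partial_JH,
\]
where $\pi$ runs over the partitions of $I$. Each term is non-positive, because $(-1)^{|\pi|-1}(-1)^{|\pi|}=-1$. In general, restrict to a compact subcube and convolve $f$ and $H$ with non-negative smooth kernels of small support. This preserves the sign conditions. The compositions converge uniformly to $f\circ H$, so the inequalities pass to the limit.
\end{proof}

\section{Wright functions}

In this section, $K\equiv k+1$, $W_\alpha\equiv W_{k,\alpha}$, and
\[
\Lambda(z)\equiv z+z^{-k}/k,\qquad\Lambda'(z)=1-z^{-K},
\]
with principal powers. The function $\Lambda$ maps $(1,\infty)$ increasingly onto $(1+1/k,\infty)$ and has a real-analytic inverse there. Shifting the summation index and using $\Gamma(kn+1)=kn\Gamma(kn)$ shows that
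\begin{equation}\label{eq:shift}
W_K=W_0.
\end{equation}

\begin{lemma}\label{lem:laplace}
For $k>0$, $\alpha>0$ and $z>1$,
\[
\int_0^\infty e^{-\Lambda(z)r}W_\alpha(r)\dd r=\frac{z^{-\alpha}}{1-z^{-K}}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\Lambda(z)$, so that $z=\tau+f(z)$ with $f(z)=-z^{-k}/k$. For large $\tau$, we have $|f|<1$ on the circle of radius one about $\tau$, and $z$ is the unique root inside it. Lagrange's expansion then gives
\[
\frac{z^{-\alpha}}{1-f'(z)}=\sum_{n\geq0}\frac1{n!}\frac{\mathrm d^n}{\mathrm d\tau^n}\{\tau^{-\alpha}f(\tau)^n\}
=\sum_{n\geq0}\frac{\Gamma(Kn+\alpha)}{k^nn!\,\Gamma(kn+\alpha)}\,\tau^{-Kn-\alpha}.
\]
By Tonelli's theorem, this is the Laplace transform of $W_\alpha$ at $\tau$. The Laplace transform of a non-negative function is singular at its abscissa of convergence \citep[Ch.~II, Thm 5b]{Widder1946}. Since the left-hand side is real-analytic for $\tau>1+1/k$, the integral converges and the identity holds on that whole interval.
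\end{proof}

The next proof uses a steepest-descent path, a standard tool for these functions since \citet{Wright1935}. We use it to obtain an exact formula whose integrand is log-concave in $\alpha$.

\begin{lemma}\label{lem:positive}
If $0<k\leq1$ and $0<\alpha<K$, then $W_\alpha(r)\geq W_0(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
The series is continuous in $k$, so we may assume $k<1$. Consider the curve
\[
z(\omega)=\rho(\omega)e^{i\omega},\qquad\rho(\omega)^K=\frac{\sin k\omega}{k\sin\omega},\qquad-\pi<\omega<\pi,
\]
with $\rho(0)=1$. It is smooth and bounded away from zero, and $\rho\to\infty$ as $|\omega|\to\pi$. It is therefore an admissible contour in Hankel's formula $(2\pi i)^{-1}\int e^{rz}z^{-s}\dd z=r^{s-1}/\Gamma(s)$. Expanding $\exp(rz^{-k}/k)$, uniformly on the curve, gives
\begin{equation}\label{eq:hankel}
W_{1-p}(r)=\frac1{2\pi i}\int e^{r\Lambda(z)}z^{p-1}\dd z,\qquad-k\leq p\leq1.
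\end{equation}

By the choice of $\rho$, the function $L(\omega)\equiv\Lambda(z(\omega))$ is real. For $0<\omega<\pi$ we have $0<K\omega<2\pi$, so $\Lambda'(z(\omega))\neq0$. Also $z'(\omega)=(\rho'+i\rho)e^{i\omega}\neq0$. Hence $L'$ has no zero in $(0,\pi)$. Since $L\sim-\rho\to-\infty$ as $\omega\uparrow\pi$, we have $L'<0$ on $(0,\pi)$.

Put $J_p(\omega)\equiv\rho(\omega)^p\sin(p\omega)/p$, with $J_0(\omega)=\omega$. Then $J_p'=\operatorname{Im}(z^{p-1}z')$. Conjugate symmetry in \eqref{eq:hankel}, followed by integration by parts, gives
\begin{equation}\label{eq:kernel}
W_{1-p}(r)=\frac1\pi\int_0^\pi e^{rL}J_p'\dd\omega=\frac r\pi\int_0^\pi J_p\,e^{rL}\,|L'|\dd\omega.
\end{equation}
The boundary terms vanish because $J_p(0)=0$, $|J_p|\leq\pi\rho^p$ and $L\sim-\rho$.

Fix $\omega\in(0,\pi)$. Then $J_p(\omega)$ is positive and smooth in $p\in[-1,1]$, and
\[
\frac{\partial^2}{\partial p^2}\log J_p(\omega)=\frac1{p^2}-\frac{\omega^2}{\sin^2p\omega}<0,\qquad p\neq0.
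\]
The equation defining $\rho$ says exactly that $J_{-k}=J_1$. By log-concavity, $J_p\geq J_1$ for all $p\in[-k,1]$. Comparing \eqref{eq:kernel} at $p=1-\alpha$ and at $p=1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:negative}
If $k\geq5$ and $0<\alpha<1$, then $W_\alpha(r)<W_0(r)$ for some $r>0$.
\end{lemma}

\begin{proof}
Let $\Psi=\Gamma'/\Gamma$. We use the standard bounds $\log(x-1/2)<\Psi(x)<\log x$ for $x>1/2$, and $\Psi(2)<1/2$. From the series,
\[
r\{W_\alpha(r)-W_0(r)\}=\frac{r^\alpha}{\Gamma(\alpha)}-\sum_{n\geq1}\frac{r^{Kn}}{k^nn!\,\Gamma(kn)}\left\{1-\frac{r^\alpha\Gamma(kn)}{\Gamma(kn+\alpha)}\right\}.
\]
Take $m=k-1/2$, $s=1/(K-\alpha/2)$ and $r=me^{-s}$. Since $\Gamma(kn+\alpha)/\Gamma(kn)\geq m^\alpha$, each factor in braces in the sum is at least $1-e^{-s\alpha}\geq s\alpha e^{-s\alpha/2}>0$. Keeping only $n=1$, we obtain
\begin{equation}\label{eq:upper}
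\Gamma(\alpha)r^{1-\alpha}\{W_\alpha(r)-W_0(r)\}\leq1-\frac{\Gamma(1+\alpha)\,m^{1-\alpha}\,m^k}{e\,(K-\alpha/2)\,\Gamma(k+1)}.
\end{equation}
The tangent to the convex function $\log\Gamma$ at $2$ gives $\Gamma(1+\alpha)\geq e^{-(1-\alpha)/2}$. As $\log m\geq\log4.5>3/2$,
\[
\Gamma(1+\alpha)m^{1-\alpha}\geq e^{1-\alpha}\geq1+\frac{1-\alpha}{2k+1}=\frac{K-\alpha/2}{k+1/2}.
\]
Thus the right-hand side of \eqref{eq:upper} is at most $1-A(k)$, where
\[
A(k)\equiv\frac{(k-1/2)^k}{e\,(k+1/2)\,\Gamma(k+1)}.
\]
Now $A(5)=4.5^5/(660e)>1845/1795>1$. For $k\geq5$,
\[
(\log A)'(k)=\log m+\frac km-\frac1{k+1/2}-\Psi(k+1)\geq1-\frac2{11}-\log\frac43>0.
\]
Hence $A(k)>1$ for all $k\geq5$.
\end{proof}

\section{Proofs of results in the main text}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For part (i), differentiate \eqref{eq:williamson} at $t>0$. Only the event $\{R>t\}$ contributes, so Jensen's inequality gives
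\[
-tg'(t)=(d-1)\E\{(t/R)(1-t/R)_+^{d-2}\}\leq(d-1)\E(1-t/R)_+^{d-2}\leq(d-1)g(t)^{\kappa_d}.
\]
Now substitute $t=\phi(x)$ and $g'(t)=1/\phi'(x)$.

For necessity in part (ii), suppose that $\mu([0,\kappa_d))>0$. Then $\mu([0,s_0])>0$ for some $s_0<\kappa_d$, and $1/|\phi'(x)|\geq\mu([0,s_0])x^{s_0}$. If $\phi$ generated a $d$-copula, part (i) would give $1/|\phi'(x)|=O(x^{\kappa_d})$ as $x\downarrow0$, which is a contradiction.

For sufficiency, let $\mu$ be supported on $[\kappa_d,\infty)$. By \eqref{eq:mixture}, $\phi$ is smooth on $(0,1)$. Define
\begin{equation}\label{eq:recursion}
F_0(x)=x,\qquad F_{j+1}(x)=-F_j'(x)/\phi'(x).
\end{equation}
The chain rule gives $(-1)^jg^{(j)}(t)=F_j(g(t))$ for $0<t<\phi(0)$. We claim that, for $0\leq j\leq d$,
\[
F_j(x)=\int x^s\mu_j(\mathrm ds),\qquad0<x<1,
\]
with $\mu_j$ a positive measure on $[1-j/(d-1),\infty)$. For $j=0$, take the unit mass at $1$. Suppose the claim holds for some $j\leq d-1$. The integral is a Laplace transform in $-\log x$ that converges for every $x\in(0,1)$, so it may be differentiated under the integral sign. This gives
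\[
F_{j+1}(x)=\iint s\,x^{s+s'-1}\mu_j(\mathrm ds)\,\mu(\mathrm ds').
\]
Here $s\geq0$ and $s+s'-1\geq1-(j+1)/(d-1)$, which proves the claim.

Thus $(-1)^jg^{(j)}\geq0$ on $(0,\phi(0))$ for all $j\leq d$. If $\phi(0)=\infty$, we are done. Otherwise, note that for $j\leq d-2$ and $x\leq1/2$, the claim gives $F_j(x)\leq(2x)^{1/(d-1)}F_j(1/2)$. Hence $g,g',\ldots,g^{(d-2)}$ all tend to zero as $t\uparrow\phi(0)$, and $g$ has $d-2$ continuous derivatives on $(0,\infty)$. The function $(-1)^{d-2}g^{(d-2)}$ is convex and decreases to zero on $(0,\phi(0))$, and it is zero afterwards. It is therefore non-increasing and convex on $(0,\infty)$, so $g$ is $d$-monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
By \eqref{eq:derivative}, for $0<x<1$,
\[
-\frac1{\phi_\lambda'(x)}=\begin{cases}
|\lambda|\sum_{j\geq1}x^{j|\lambda|}&\lambda<0,\\
\int_0^\infty x^s\dd s&\lambda=0,\\
\lambda\sum_{j\geq0}x^{j\lambda}&\lambda>0.
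\end{cases}
\]
So \eqref{eq:mixture} holds, and the smallest point of the support of $\mu$ is $\max\{-\lambda,0\}$. Since $\kappa_d>0$, Theorem~\ref{thm:general}(ii) gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:representation}]
For part (i), let $Q(y)\equiv q(1+\theta y)^{1/\theta}$, read as $qe^y$ when $\theta=0$. Let $0<t<\phi_\lambda(0)$, and put $x=g_\lambda(t)$, $y=x^\gamma$ and $\zeta=\chi(t)^\gamma$. We have $1+\theta t=x^{-\theta}(1+\theta y)/\gamma$ if $\theta\neq0$, and $e^{-t}=xe^{1-x}$ if $\theta=0$. In both cases,
\[
x=\chi(t)Q(y),\qquad y=\zeta Q(y)^\gamma.
\]
The map $y\mapsto y/Q(y)^\gamma$ has derivative $(1-y)/\{(1+\theta y)Q(y)^\gamma\}>0$ on $[0,1)$ and fixes $0$ and $1$. Hence $Q(y(\zeta))$ is real-analytic on $[0,1)$. Its value at zero is $p_0$. By the Lagrange--B\"urmann formula, its $n$th Taylor coefficient at zero, for $n\geq1$, is
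\[
\frac1n[y^{n-1}]\,Q'(y)Q(y)^{n\gamma}=\frac{q^{1+n\gamma}}{n!}\prod_{j=1}^{n-1}(1+n\gamma-j\theta)=p_n.
\]
These coefficients are positive. By Pringsheim's theorem, a power series with positive coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. The radius is therefore at least one, and $Q(y(\zeta))=\sum_np_n\zeta^n$ on $[0,1)$. Letting $\zeta\uparrow1$ gives $\sum_np_n=Q(1)=1$. This proves the formula for $0\leq t<\phi_\lambda(0)$, and both sides vanish for $t\geq\phi_\lambda(0)$.

For part (ii), it suffices to check that $\Pr(RS_1>t\mid N)=\chi(t)^M$, where $S_1$ has the $\mathrm{Beta}(1,d-1)$ law. If $\theta<0$, then
\begin{equation}\label{eq:shape}
M/|\theta|\geq1/(1+\lambda)\geq d-1,
\end{equation}
so $R$ is well defined. By the product rule for independent beta variables, $|\theta|RS_1$ has the conditional law $\mathrm{Beta}(1,M/|\theta|)$. The required probability is thus $(1-|\theta|t)_+^{M/|\theta|}$. If $\theta\geq0$, use the fact that $G_dS_1$ is standard exponential. The probability is then $e^{-Mt}$ for $\theta=0$, and $\E\{\exp(-t\theta G'_{M/\theta})\mid N\}=(1+\theta t)^{-M/\theta}$ for $\theta>0$.
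\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Given $N$, the variable $R$ in \eqref{eq:radial} has a density unless $\theta<0$ and equality holds throughout \eqref{eq:shape}. This exception occurs exactly when $\lambda=-\kappa_d$ and $N=0$.

When $R$ has a density, so does $(RS_1,\ldots,RS_d)$. Its coordinates lie almost surely in $(0,\phi_\lambda(0))$, where $g_\lambda$ is a diffeomorphism, so the transformed vector also has a density. In the exceptional case, $R=1/|\theta|=\phi_\lambda(0)$. The transformed vector then lies on the stated surface, which has Lebesgue measure zero. This case has probability $p_0=\gamma^{1/(1-\gamma)}=\kappa_d^{\,d-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nesting}]
Write $a=-\lambda_0$ and $b=-\lambda_1$. Then $k=1/(b-1)$, $K=kb$ and $\alpha=k(b-a)\in(0,K)$. For $t>0$, put $x=g_{\lambda_1}(t)$ and $z=x^{-1/k}>1$. The equation $\phi_{\lambda_1}(x)=t$ becomes $\Lambda(z)=b+b(b-1)t$, and
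\[
h'(t)=\frac{\phi_{\lambda_0}'(x)}{\phi_{\lambda_1}'(x)}=\frac ba\,\frac{x^{b-a}-x^b}{1-x^b}=\frac ba\,\frac{z^{-\alpha}-z^{-K}}{1-z^{-K}}.
\]
Lemma~\ref{lem:laplace} and \eqref{eq:shift} give
\[
h'(t)=\frac ba\int_0^\infty e^{-b(b-1)tr}\,e^{-br}\{W_{k,\alpha}(r)-W_{k,0}(r)\}\dd r.
\]
By Bernstein's theorem, the completely monotone functions on $(0,\infty)$ are the Laplace transforms of positive measures \citep[Ch.~IV, Thm 12b]{Widder1946}. Uniqueness of Laplace transforms and continuity of the integrand give the stated equivalence.

If $\lambda_1\leq-2$, then $k\leq1$ and Lemma~\ref{lem:positive} applies. If $-6/5\leq\lambda_1<\lambda_0<-1$, then $k\geq5$ and $0<\alpha<1$, so Lemma~\ref{lem:negative} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Each $C^v$ is continuous and non-decreasing on $[0,1]^d$, and $C^v\leq C^w$ for every child $w$ of $v$. In particular, $C_\sT$ vanishes when any argument is zero. It equals $u_i$ when all other arguments are one. For a fork $w$ with parent $v$, write
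\[
h=\phi_{\lambda_v}\circ g_{\lambda_w},\qquad
V(x)=\frac{\phi_{\lambda_v}'(x)}{\phi_{\lambda_w}'(x)}
=\frac{\int_x^1s^{\lambda_v-\lambda_w}\,s^{\lambda_w-1}\dd s}{\int_x^1s^{\lambda_w-1}\dd s}.
\]
Then $h'(t)=V(x)$ at $x=g_{\lambda_w}(t)$, for $0<t<\phi_{\lambda_w}(0)$.

\medskip\noindent\textit{Necessity of (H1).}
Suppose that $\lambda_w>\lambda_v$. Choose two leaves in the subtrees of different children of $w$, and a third in the subtree of another child of $v$. Setting all other arguments to one and relabelling gives the trivariate margin
\[
g_{\lambda_v}(h(t)+s),\qquad t=\phi_{\lambda_w}(u_1)+\phi_{\lambda_w}(u_2),\qquad s=\phi_{\lambda_v}(u_3).
\]
Fix $s\in(0,\phi_{\lambda_v}(0))$. For small $t>0$ this margin is smooth. Its mixed derivative in $u_1,u_2,u_3\in(0,1)$ has the sign of
\begin{equation}\label{eq:third}
-g_{\lambda_v}'''(h(t)+s)\,h'(t)^2-g_{\lambda_v}''(h(t)+s)\,h''(t).
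\end{equation}
The function $V$ extends analytically across $x=1$, with $V(1)=1$ and $V'(1)=(\lambda_v-\lambda_w)/2<0$. As $t\downarrow0$, we therefore have $h(t)\to0$, $h'(t)\to1$ and $h''(t)=V'(x)/\phi_{\lambda_w}'(x)\to+\infty$. Since $g_{\lambda_v}''(s)>0$, the expression \eqref{eq:third} tends to $-\infty$. Hence $C_\sT$ is not a copula.

\medskip\noindent\textit{Necessity of (H2).}
Let $C_\sT$ be the distribution function of $\mathbf U$. We may assume that $\lambda\equiv\lambda_o>-1$, so that $T\equiv\phi_\lambda(0)$ is finite. The idea is to place many disjoint events along the boundary of the zero set.

The function $H\equiv H^o$ is continuous, with $H(\mathbf 0)\geq2T$ and $H(\mathbf 1)=0$. Choose $\bu^*\in(0,1)^d$ on the diagonal with $H(\bu^*)=T$. The sum defining $H(\bu^*)$ has at least two terms, all positive, so each is less than $T$. Thus $0<C^w(\bu^*)<1$ for every child $w$ of $o$, and hence for every node other than $o$. By the chain rule, $H$ is smooth near $\bu^*$ and has strictly negative first partial derivatives. Choose a cube $\mathcal N$ about $\bu^*$ on which these derivatives are all at most $-c$, where $c>0$.

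By the implicit function theorem, there is a fixed $(d-1)$-dimensional cube $\mathcal Q$ with the following property: for all small $\delta>0$, each point of $\mathcal Q$ can be completed by a last coordinate to a point of $\mathcal N$ at which $H=T-\delta$. Apply this to a grid of mesh $\delta/c$ in $\mathcal Q$. We obtain at least $c'\delta^{-(d-1)}$ points, with $c'>0$ independent of $\delta$.

Any two of these points, $\bu$ and $\bu'$, differ by at least $\delta/c$ in some coordinate. Their coordinatewise minimum $\bu\wedge\bu'$ lies in $\mathcal N$ and therefore satisfies $H(\bu\wedge\bu')\geq(T-\delta)+\delta=T$. Hence
\[
\Pr(\mathbf U\leq\bu,\ \mathbf U\leq\bu')=C_\sT(\bu\wedge\bu')=0.
\]
The events $\{\mathbf U\leq\bu\}$ are thus disjoint up to null sets, and each has probability $g_\lambda(T-\delta)$. It follows that $c'g_\lambda(T-\delta)\leq\delta^{d-1}$. With $x=g_\lambda(T-\delta)$, this says that
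\[
\int_0^x|\phi_\lambda'(s)|\dd s=\delta\geq(c'x)^{1/(d-1)}\qquad\text{for all small }x>0.
\]
The integral is $O(x\log(1/x))$ if $\lambda\geq0$, and $O(x^{1+\lambda})$ if $-1<\lambda<0$. Since $d\geq3$, the first case is impossible. The second forces $1+\lambda\leq1/(d-1)$, which is (H2).

\medskip\noindent\textit{Sufficiency.}
Assume (H1), (H2) and the supposition in (ii). Let $w$ be a fork with parent $v$ and with $n$ leaves below it. We first check that $f=h$ satisfies the hypothesis of Lemma~\ref{lem:composition}. The function $h$ is finite and continuous on $(0,\infty)$, because (H1) makes $\phi_{\lambda_v}(0)$ finite whenever $\phi_{\lambda_w}(0)$ is finite.

If $n\geq3$, then $\lambda_w\leq-2$ and $\lambda_w\leq\lambda_v\leq\lambda_o<0$. Either $\lambda_w=\lambda_v$ and $h(t)=t$, or $h'$ is completely monotone by Proposition~\ref{prop:nesting}.

If $n=2$, note that $V(x)$ is a weighted average over $[x,1]$ of the non-decreasing function $s^{\lambda_v-\lambda_w}$. Thus $V$ is positive and non-decreasing. So $h$ is increasing and concave on $(0,\phi_{\lambda_w}(0))$, and it is constant afterwards. It is therefore non-decreasing and concave on $(0,\infty)$, as required.

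Each $H^v$ is a sum of terms $\phi_{\lambda_v}(u_i)$, which are alternating, and terms of the form $h\circ H^w$. By Lemma~\ref{lem:composition} and induction from the leaves, every $H^v$ is finite, positive and alternating on the open cube. By (H2) and Theorem~\ref{thm:range}, $g_{\lambda_o}$ is $d$-monotone. Applying Lemma~\ref{lem:composition} with $f=-g_{\lambda_o}$ shows that $-C_\sT$ is alternating. In particular, $\partial_{\{1,\ldots,d\}}C_\sT\geq0$ in the sense of distributions. By mollification, every closed box in $(0,1)^d$ has non-negative $C_\sT$-volume, and continuity extends this to $[0,1]^d$. Hence $C_\sT$ is a copula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Write $a=-\lambda_0>1$, $b=-\lambda_1$, $g=g_{\lambda_0}$ and $h=\phi_{\lambda_0}\circ g_{\lambda_1}$. We first show that
\begin{equation}\label{eq:necessary}
C^{[n]}\text{ is a copula}\quad\Longrightarrow\quad(-1)^{n-1}h^{(n)}\geq0\text{ on }(0,\infty).
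\end{equation}
Put $t=\sum_{i\leq n}\phi_{\lambda_1}(u_i)$ and $s=\phi_{\lambda_0}(u_{n+1})$. These range independently over $(0,\infty)$. The full mixed derivative of $C^{[n]}=g(h(t)+s)$ on the open cube has the sign of
\begin{equation}\label{eq:partition}
(-1)^{n+1}\sum_\pi g^{(|\pi|+1)}(h(t)+s)\prod_{J\in\pi}h^{(|J|)}(t),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,n\}$. For $\phi=\phi_{\lambda_0}$, induction in \eqref{eq:recursion} gives $F_j(x)=x^{1+j(a-1)}P_j(x^a)$, with $P_j$ analytic at zero and $P_j(0)>0$. As $a>1$, it follows that $g^{(j)}(s)/g''(s)\to0$ as $s\to\infty$, for every $j\geq3$. Divide \eqref{eq:partition} by $g''(h(t)+s)>0$ and let $s\to\infty$. Only the partition with one block survives, and \eqref{eq:necessary} follows.

For part (i), if every $C^{[n]}$ is a copula, then \eqref{eq:necessary} and $h'>0$ show that $h'$ is completely monotone. Conversely, if $h'$ is completely monotone, the last paragraph of the preceding proof applies to every $C^{[n]}$. Proposition~\ref{prop:nesting} now gives (i). It also gives (ii), since $C^{[n]}$ is a margin of $C^{[n+1]}$.

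For part (iii), put $x=g_{\lambda_1}(t)$. Then $h'''(t)=\Xi(a,b,x)$, where
\[
\Xi(a,b,x)\equiv\left(\frac b{x^{-b}-1}\,\frac\partial{\partial x}\right)^{\!2}\left\{\frac{b(x^{-a}-1)}{a(x^{-b}-1)}\right\}.
\]
This function is smooth for $a,b>0$ and $0<x<1$, and $\Xi(b,b,x)=0$. Direct differentiation gives
\begin{align*}
\frac{\partial\Xi}{\partial a}(1,1,x)
&=-\left(\frac x{1-x}\,\frac{\mathrm d}{\mathrm dx}\right)^{\!2}\left\{1+\frac{\log x}{1-x}\right\}\\
&=-\frac{x\{3(1-x)+(1+2x)\log x\}}{(1-x)^5}.
\end{align*}
At $x=e^{-3}$ this equals $9x^2/(1-x)^5>0$. By continuity, there is an $\varepsilon>0$ such that $\partial_a\Xi(a,b,e^{-3})>0$ for all $a,b\in[1,1+\varepsilon]$. Therefore $\Xi(a,b,e^{-3})<0$ whenever $1<a<b<1+\varepsilon$. By \eqref{eq:necessary} with $n=3$, the function $C^{[3]}$ is not a copula for these parameters.
\end{proof}

\end{document}
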